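\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\inn}[1]{\langle#1\rangle}
\numberwithin{equation}{section}

\title{A Short Proof of the Convergence Criterion\\ for Online Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lei and Zhou proved that, in the case of positive variances, online mirror descent (OMD) converges in expected Bregman distance exactly when its step sizes satisfy $\eta_t\to0$ and $\sum_t\eta_t=\infty$. They also gave matching upper and lower bounds of order $1/T$. We give a short, self-contained proof of their full theorem. The progress made in one step is written as a maximum over test points. Testing around the minimizer and around the current iterate gives three inequalities, from which each assertion follows in a few lines. The proof needs neither Fenchel duality nor co-coercivity, and it does not use the continuity and growth hypotheses on the gradient of the mirror map. The same inequalities give the companion results on zero variances and almost sure convergence.
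\end{abstract}

\section{Introduction}

Online learning algorithms handle large data sets by reading one example at a time. A basic question about such an algorithm is which step sizes make it converge. For online mirror descent this was answered by Lei and Zhou~\cite{LZ}. The purpose of this paper is to simplify their proof.

Mirror descent~\cite{NY,BT} adapts gradient descent to a non-Euclidean geometry. Let $\W=\R^d$ carry a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. The {\bf Bregman distance} of a differentiable convex function $g$ on $\W$ is
$$
D_g(u,w)=g(u)-g(w)-\inn{u-w,\nabla g(w)}.
$$
For $\beta>0$, we call $g$ $\beta$-strongly convex if $D_g(u,w)\ge\frac\beta2\|u-w\|^2$ for all $u,w$, and $\beta$-strongly smooth if the reverse inequality holds for all $u,w$. We fix a Fr\'echet differentiable, $\sigma_\Psi$-strongly convex mirror map $\Psi:\W\to\R$. Its gradient is then a bijection of $\R^d$. Standard examples are the $p$-norm divergences $\Psi_p(w)=\frac12\|w\|_p^2$ with $1<p\le2$.

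Let $z_1,z_2,\ldots$ be independent copies of a random example $Z=(X,Y)$. As in~\cite{LZ}, the regularized loss is $f(w,z)=\phi(\inn{w,x},y)+r(w)$, where $\phi(\cdot,y)$ and $r$ are nonnegative, convex and differentiable. We use only that $f(\cdot,z)$ has these three properties, and we write $\nabla f$ for its gradient. The risk $F(w)=\E[f(w,Z)]$ is assumed to be finite and to have a minimizer $w^*$. Given $w_1\in\W$ and step sizes $\eta_t>0$, {\bf online mirror descent} is the iteration
\begin{equation}\label{omd}
\nabla\Psi(w_{t+1})=\nabla\Psi(w_t)-\eta_tg_t,\qquad g_t=\nabla f(w_t,z_t),\quad t\in\N.
\end{equation}
The criterion of Lei and Zhou for its convergence in the presence of noise is
\begin{equation}\label{steps}
\lim_{t\to\infty}\eta_t=0\quad\text{and}\quad\sum_{t=1}^\infty\eta_t=\infty.
\end{equation}

The least squares loss shows what the general results of Section~\ref{sec:main} say in a concrete case. The following version of \cite[Theorem 1]{LZ} is deduced from them in Section~\ref{sec:explicit}.

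\begin{theorem}\label{thm:ls}
Let $f(w,z)=\frac12(y-\inn{w,x})^2$. Assume that $\|X\|_*\le R$, that $\E[Y^2]<\infty$, and that $\mathcal C_X=\E[XX^\top]$ is positive definite, so that $w^*=\mathcal C_X^{-1}\E[XY]$. Let $\Psi$ be strongly smooth or a $p$-norm divergence, and put $M_t=\E\|w_t-w^*\|^2$.
\begin{enumerate}[(a)]
\item If $\inf_w\E[|Y-\inn{w,X}|\,\|X\|_*]>0$, then $M_t\to0$ is equivalent to \eqref{steps}. If moreover $\Psi$ is strongly smooth, then $\eta_t\to0$ implies $\liminf_TTM_T>0$, and $\eta_t=\frac4{(t+1)\sigma_F}$ with a suitable $\sigma_F>0$ gives $M_T=O(1/T)$.
\item If $\E[|Y-\inn{w^*,X}|\,\|X\|_*]=0$, $w_1\ne w^*$ and $\eta_t<\frac{\sigma_\Psi}{2R^2}$ for all $t$, then $M_t\to0$ is equivalent to $\sum_t\eta_t=\infty$. If moreover $\Psi$ is strongly smooth and $\eta_t$ is constant, then $K^{-1}c_1^{T-1}M_1\le M_T\le Kc_2^{T-1}M_1$ for all $T$, with constants $K\ge1$ and $c_1,c_2\in(0,1)$.
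\item If $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$, then $w_t\to w^*$ almost surely.
\end{enumerate}
\end{theorem}

Our analysis starts from a formula that expresses the one-step change of the Bregman distance as a maximum, so that every test point gives a lower bound. The main simplification comes from pairing the test point $w^*-v$ with its reflection $w^*+v$. The gradient of the mirror map then cancels, and its behaviour along the iterates never has to be studied.

\section{Main Results}\label{sec:main}

From now on we assume that $f(\cdot,z)$ is $L$-strongly smooth for almost every $z$. Then $F$ is differentiable (see Section~\ref{sec:key}) and $\nabla F(w^*)=0$. We write
\begin{align*}
D_t&=D_\Psi(w^*,w_t), & A_t&=\E[D_t],\\
G(w)&=\inn{w-w^*,\nabla F(w)}, & \sigma&=\inf_{w\in\W}\E\|\nabla f(w,Z)\|_*.
\end{align*}
The sufficient conditions use the following hypothesis from~\cite{LZ}.

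\begin{definition}
The pair $(\Psi,F)$ satisfies the \emph{control condition} if there is a convex function $\Omega:[0,\infty)\to[0,\infty)$, vanishing at $0$ and only there, such that
\begin{equation}\label{control}
G(w)\ge\Omega\big(D_\Psi(w^*,w)\big),\qquad\forall w\in\W.
\end{equation}
\end{definition}

\subsection{The general theorems}

The main theorem concerns positive variances. Its entire proof is contained in Sections~\ref{sec:key} and~\ref{sec:positive}.

\begin{theorem}\label{thm:main}
Assume $\sigma>0$ and the control condition. Then $A_t\to0$ if and only if \eqref{steps} holds. In addition:
\begin{enumerate}[(a)]
\item If $\Psi$ is strongly smooth and $\eta_t\to0$, there are $t_0\in\N$ and $\tilde C>0$ with
\begin{equation}\label{lowerrate}
A_T\ge\frac{\tilde C}{T-t_0+1},\qquad\forall T\ge t_0.
\end{equation}
\item If \eqref{control} holds with $\Omega(s)=\sigma_Fs$ for some $\sigma_F>0$, and $\eta_t=\frac4{(t+1)\sigma_F}$, then $A_T=O(1/T)$.
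\end{enumerate}
\end{theorem}

This is \cite[Theorem 2]{LZ} with two hypotheses deleted: the continuity of $\nabla\Psi$ at $w^*$, and the growth condition $\|\nabla\Psi(w)\|_*\le C_\Psi(1+\|w\|)$.

The other two general results of~\cite{LZ} are recovered in Section~\ref{sec:zero}.

\begin{theorem}\label{thm:zero}
Assume $\E\|\nabla f(w^*,Z)\|_*=0$ and the control condition. Let $w_1\ne w^*$ and $\eta_t<\frac{\sigma_\Psi}{2L}$ for all $t$. Then $A_t\to0$ if and only if $\sum_t\eta_t=\infty$. If $\Omega(s)=\sigma_Fs$ and $\eta_t\equiv\eta_1$, then
\begin{equation}\label{linear}
(1-2L\eta_1/\sigma_\Psi)^{T-1}A_1\le A_T\le(1-\sigma_F\eta_1/2)^{T-1}A_1,\qquad\forall T\in\N.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:as}
Assume the control condition. If $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$, then $D_t\to0$ almost surely.
\end{theorem}

In~\cite{LZ} the geometric bounds of Theorems~\ref{thm:ls}(b) and~\ref{thm:zero} are printed with exponent $T$ and without $K$. The upper bounds in that form fail at $T=1$, so we have stated the form that the argument there yields.

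\subsection{Two classes of mirror maps}

The next proposition connects the general theorems with convergence in norm. It is proved in Section~\ref{sec:explicit}.

\begin{proposition}\label{prop:maps}
Let $F$ be strongly convex, and let $\Psi$ be strongly smooth or a $p$-norm divergence. Then the control condition holds, with a linear $\Omega$ in the strongly smooth case. Moreover, $A_t\to0$ if and only if $\E\|w_t-w^*\|^2\to0$.
\end{proposition}

\subsection{Comparison with earlier work}

Lin and Zhou~\cite{LinZ} obtained the criterion \eqref{steps} for the randomized Kaczmarz algorithm, and Lei and Zhou~\cite{LZ} extended it to mirror descent. Other studies of stochastic mirror descent, such as~\cite{ZMBBG,DLLM,Liu}, give sufficient conditions and upper bounds. The lower bound of order $1/T$ in~\cite{NNvD} concerns stochastic gradient descent on a constructed family of quadratic problems. We know of no proof of the whole of Theorem~\ref{thm:main} other than the original one. Ours simplifies it in four places.

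\begin{enumerate}[(i)]
\item \emph{Necessity.} In \cite[Proposition 11]{LZ} one first proves $\nabla\Psi(w_t)\to\nabla\Psi(w^*)$ in mean, using continuity near $w^*$ and the growth condition far from it. A separate argument by contradiction shows that $A_t$ does not vanish. The single inequality \eqref{I} replaces both steps. Our necessity result, Proposition~\ref{prop:nec}, therefore also covers mirror maps such as $\|w\|_2^2+\|w\|_2^4$, which violate the growth condition.
\item \emph{One-step bounds.} The original proof uses the duality of Bregman distances, the duality of strong convexity and strong smoothness, co-coercivity of gradients, and the conjugates of powers of a norm \cite[Lemmas 10, 12, 16]{LZ}. Here their work is done by maximizing a quadratic in one real variable, as in \eqref{quad}.
\item \emph{The lower rate.} The original proof unrolls a recursion into a weighted sum of products, applies the Cauchy--Schwarz inequality, and telescopes. We complete a square inside an induction.
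\item \emph{Sufficiency.} In \cite[Proposition 13]{LZ} one shows by contradiction that $A_t$ is small infinitely often, and then by an induction with two cases that it stays small. We obtain a linear contraction for $A_t-2\varepsilon$.
\end{enumerate}

The tools themselves are not new. Lemma~\ref{lem:max} rearranges the three-point identity of Chen and Teboulle~\cite{CT} and reflects the proximal form of mirror descent~\cite{BT}. At the maximizer it gives the key identity of~\cite{LZ}, and the upper bound drawn from it is standard, see \cite[Lemma 1]{DLLM}. The self-bounding inequality \eqref{self} was used for mirror descent in~\cite{SST}, and for the convergence of online gradient descent in~\cite{LSG}. Symmetric second differences are the classical test for Fr\'echet differentiability of convex functions, familiar from \v Smulian's lemma, see~\cite{Phelps}. Optimizing a recursion over the step size appears in~\cite{NNvD}, and comparison of such recursions with $C/t$ goes back to Chung~\cite{Chung}. From~\cite{LZ} we keep the form of the recursions \eqref{II} and \eqref{III}, the product bound, the chord bound for $\Omega$, the weights $t(t+1)$ in part (b), and the supermartingale argument. Our contribution is inequality \eqref{I} and the shorter route through these tools.

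\section{A Maximum Formula and Three Inequalities}\label{sec:key}

All our estimates of the one-step progress come from the following formula.

\begin{lemma}\label{lem:max}
For every $t\in\N$,
\begin{equation}\label{max}
D_{t+1}-D_t=\max_{u\in\W}\big\{\eta_t\inn{w^*-u,g_t}-D_\Psi(u,w_t)\big\}.
\end{equation}
\end{lemma}

\begin{proof}
By definition,
$$
D_\Psi(w^*,w)-D_\Psi(u,w)=\Psi(w^*)-\Psi(u)-\inn{w^*-u,\nabla\Psi(w)}.
$$
Subtract the case $w=w_t$ from the case $w=w_{t+1}$ and use \eqref{omd}. This shows that the expression in braces equals $D_{t+1}-D_t-D_\Psi(u,w_{t+1})$, which is largest at $u=w_{t+1}$.
\end{proof}

We need three elementary facts. First, optimizing over the direction of $v$ and then over its length gives
\begin{equation}\label{quad}
\max_{v\in\W}\Big\{\inn{v,g}-\frac\beta2\|v\|^2\Big\}=\frac{\|g\|_*^2}{2\beta},\qquad g\in\R^d,\ \beta>0.
\end{equation}
Second, for almost every $z$ and all $w,v$ we have $0\le f(w-v,z)\le f(w,z)-\inn{v,\nabla f(w,z)}+\frac L2\|v\|^2$. Hence \eqref{quad} gives
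\begin{equation}\label{self}
\|\nabla f(w,z)\|_*^2\le2Lf(w,z).
\end{equation}
In particular $\nabla f(w,Z)$ is integrable. Third, taking expectations in $0\le D_{f(\cdot,Z)}(u,w)\le\frac L2\|u-w\|^2$ shows that $F$ is differentiable, that $\nabla F(w)=\E[\nabla f(w,Z)]$, and that $D_F$ obeys the same two bounds. Since $G(w)=D_F(w,w^*)+D_F(w^*,w)$ and $D_F(w,w^*)=F(w)-F(w^*)$, we get
\begin{equation}\label{G}
0\le F(w)-F(w^*)\le G(w)\le L\|w-w^*\|^2\le aD_\Psi(w^*,w),\qquad a:=\frac{2L}{\sigma_\Psi}.
\end{equation}

Put $b=\frac a2F(w^*)$. Put $c=\frac{\sigma^2}{2L_\Psi}$ if $\Psi$ is $L_\Psi$-strongly smooth, and $c=0$ if $\Psi$ is not strongly smooth. Finally, let
$$
\omega(\delta)=\max_{\|v\|\le\delta}\big\{\Psi(w^*+v)+\Psi(w^*-v)-2\Psi(w^*)\big\}.
$$
Since $\Psi$ is Fr\'echet differentiable at $w^*$, we have $\omega(\delta)=o(\delta)$ as $\delta\downarrow0$. We write $\E_{z_t}$ for the expectation given $z_1,\ldots,z_{t-1}$.

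\begin{lemma}\label{lem:three}
For every $t\in\N$, the number $A_t$ is finite, and
\begin{align}
A_t+A_{t+1}&\ge\delta\sigma\eta_t-\omega(\delta)&&\text{for all }\delta>0,\label{I}\\
A_{t+1}&\ge(1-a\eta_t)A_t+c\eta_t^2,\label{II}\\
\E_{z_t}[D_{t+1}]&\le D_t-\tfrac12\eta_tG(w_t)+b\eta_t^2&&\text{if }a\eta_t\le1.\label{III}
\end{align}
\end{lemma}

\begin{proof}
\emph{Test points around $w^*$.} Let $\|v\|\le\delta$. The terms $\pm\inn{v,\nabla\Psi(w_t)}$ cancel in the sum
$$
D_\Psi(w^*-v,w_t)+D_\Psi(w^*+v,w_t)=2D_t+\Psi(w^*+v)+\Psi(w^*-v)-2\Psi(w^*),
$$
so $D_\Psi(w^*-v,w_t)\le2D_t+\omega(\delta)$. Taking $u=w^*-v$ in \eqref{max} gives $D_t+D_{t+1}\ge\eta_t\inn{v,g_t}-\omega(\delta)$. Maximize over $v$, take expectations, and use $\E_{z_t}\|g_t\|_*\ge\sigma$. This proves \eqref{I}.

\emph{Test points around $w_t$.} Substituting $u=w_t-v$ in \eqref{max} and averaging over $z_t$ gives
\begin{equation}\label{step}
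\E_{z_t}[D_{t+1}]=D_t-\eta_tG(w_t)+\E_{z_t}[Q_t],
\end{equation}
where $Q_t=\max_v\{\eta_t\inn{v,g_t}-D_\Psi(w_t-v,w_t)\}\ge0$. Strong convexity and \eqref{quad} give $Q_t\le\eta_t^2\|g_t\|_*^2/(2\sigma_\Psi)$. By \eqref{self} and \eqref{G},
$$
\E_{z_t}[Q_t]\le\tfrac a2\eta_t^2F(w_t)\le\tfrac a2\eta_t^2G(w_t)+b\eta_t^2.
$$
Inserted in \eqref{step}, this proves \eqref{III}. As $0\le G(w_t)\le aD_t$, it also shows by induction that every $A_t$ is finite.

If $\Psi$ is $L_\Psi$-strongly smooth, \eqref{quad} gives $Q_t\ge\eta_t^2\|g_t\|_*^2/(2L_\Psi)$, and $\E_{z_t}\|g_t\|_*^2\ge\sigma^2$. Thus $\E_{z_t}[Q_t]\ge c\eta_t^2$ for either definition of $c$. Now \eqref{II} follows from \eqref{step} and $G(w_t)\le aD_t$.
\end{proof}

\section{The Case of Positive Variances}\label{sec:positive}

Theorem~\ref{thm:main} follows at once from the two propositions of this section. Both use the fact that, for numbers $x_t\in[0,1)$, the product $\prod_t(1-x_t)$ is zero exactly when $\sum_tx_t=\infty$.

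\subsection{Necessity and the lower rate}

\begin{proposition}\label{prop:nec}
Assume $\sigma>0$. If $A_t\to0$, then \eqref{steps} holds. If $\Psi$ is strongly smooth and $\eta_t\to0$, then \eqref{lowerrate} holds for some $t_0\in\N$ and $\tilde C>0$.
\end{proposition}

\begin{proof}
If $A_t\to0$, then \eqref{I} gives $\limsup_t\eta_t\le\omega(\delta)/(\sigma\delta)$, and the right side tends to $0$ with $\delta$. So $\eta_t\to0$ in both assertions.

For each fixed $t$, the right side of \eqref{I} is positive for small $\delta$, so $A_t$ or $A_{t+1}$ is positive. We can therefore choose $t_0$ such that $A_{t_0}>0$ and $a\eta_t<1$ for all $t\ge t_0$. By \eqref{II},
\begin{equation}\label{product}
A_T\ge A_{t_0}\prod_{t=t_0}^{T-1}(1-a\eta_t),\qquad\forall T\ge t_0.
\end{equation}
Hence $A_T\to0$ forces $\sum_t\eta_t=\infty$.

If $\Psi$ is strongly smooth, then $c>0$. We prove \eqref{lowerrate} by induction, with $\tilde C=\min\{A_{t_0},2c/a^2\}$. It holds at $t_0$. Suppose that $A_t\ge\tilde C/n$, where $n=t-t_0+1\ge1$. Using \eqref{II} and completing the square in $\eta_t$, we find
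$$
A_{t+1}\ge\frac{\tilde C}n-\frac{a\tilde C}n\eta_t+c\eta_t^2
\ge\frac{\tilde C}n-\frac{a^2\tilde C^2}{4cn^2}
\ge\frac{\tilde C}n-\frac{\tilde C}{2n^2}
\ge\frac{\tilde C}{n+1}.
$$
This closes the induction.
\end{proof}

\subsection{Sufficiency and the upper rate}

The hypotheses on the step sizes below are implied by \eqref{steps}. They are worded so as to cover zero variances as well.

\begin{proposition}\label{prop:suf}
Assume the control condition. If $\sum_t\eta_t=\infty$, $b\eta_t\to0$, and $a\eta_t\le1$ for all large $t$, then $A_t\to0$. If $\Omega(s)=\sigma_Fs$ and $\eta_t=\frac4{(t+1)\sigma_F}$, then $A_T=O(1/T)$.
\end{proposition}

\begin{proof}
Fix $\varepsilon>0$ and let $\mu=\min\{\Omega(\varepsilon)/\varepsilon,a\}>0$. Then $\Omega(s)\ge\mu(s-\varepsilon)$ for all $s\ge0$. Indeed, the right side is negative for $s<\varepsilon$, while convexity and $\Omega(0)=0$ give $\Omega(s)\ge\mu s$ for $s\ge\varepsilon$. So $\E[G(w_t)]\ge\mu(A_t-\varepsilon)$.

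For all large $t$ we have $a\eta_t\le1$ and $b\eta_t\le\mu\varepsilon/2$. Taking expectations in \eqref{III} then gives
$$
A_{t+1}-2\varepsilon\le\Big(1-\frac{\mu\eta_t}2\Big)(A_t-2\varepsilon).
$$
The factors lie in $[\frac12,1)$ and their product is zero. Thus $\limsup_tA_t\le2\varepsilon$. Since $\varepsilon$ was arbitrary, $A_t\to0$.

In the second assertion, \eqref{III} gives $A_{t+1}\le\frac{t-1}{t+1}A_t+b\eta_t^2$ for all large $t$. Multiplying by $t(t+1)$, we get
$$
t(t+1)A_{t+1}\le(t-1)tA_t+16b/\sigma_F^2.
$$
Summing over $t$ yields $(T-1)TA_T=O(T)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Zero Variances and Almost Sure Convergence}\label{sec:zero}

The two companion theorems need no further estimates.

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
For almost every $z$ we have $\nabla f(w^*,z)=0$, so $w^*$ minimizes $f(\cdot,z)$. Replace $f(w,z)$ by the nonnegative function $f(w,z)-f(w^*,z)$. This changes neither the iterates nor $G$, and it makes $b=0$.

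Since $a\eta_t<1$ for all $t$, sufficiency follows from Proposition~\ref{prop:suf}. Also \eqref{II} gives \eqref{product} with $t_0=1$, and $A_1>0$. This proves necessity and the lower bound in \eqref{linear}. For the upper bound, \eqref{III} gives $A_{t+1}\le(1-\sigma_F\eta_1/2)A_t$. The factor is positive because $\sigma_F\le a$ by \eqref{G}, so we may iterate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:as}]
Let $S_t=D_t+b\sum_{k\ge t}\eta_k^2$. Since $\eta_t\to0$, inequality \eqref{III} makes $S_t$ a nonnegative supermartingale from some index on. By Doob's theorem, every nonnegative supermartingale converges almost surely. Proposition~\ref{prop:suf} gives $\E[S_t]\to0$, so the limit is zero by Fatou's lemma. Finally, $0\le D_t\le S_t$.
\end{proof}

\section{Proofs of the Explicit Results}\label{sec:explicit}

It remains to check the hypotheses of the general theorems in the examples. As before, $M_t=\E\|w_t-w^*\|^2$.

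\begin{proof}[Proof of Proposition~\ref{prop:maps}]
We first find an increasing concave bijection $h$ of $[0,\infty)$ such that $D_\Psi(w^*,w)\le h(\|w-w^*\|^2)$ for all $w$. If $\Psi$ is $L_\Psi$-strongly smooth, take $h(s)=L_\Psi s/2$. If $\Psi=\Psi_p$, the $i$-th coordinate of $\nabla\Psi(w)$ has modulus $\|w\|_p^{2-p}|w(i)|^{p-1}\le\|w\|_p$. By the equivalence of norms on $\R^d$, there is then a $C>0$ with
$$
D_\Psi(w^*,w)\le\inn{w-w^*,\nabla\Psi(w)-\nabla\Psi(w^*)}\le C\|w-w^*\|\,(1+\|w-w^*\|),
$$
and we take $h(s)=C(\sqrt s+s)$.

If $F$ is $\lambda$-strongly convex, then $G(w)\ge\lambda\|w-w^*\|^2$. So \eqref{control} holds with the convex function $\Omega=\lambda h^{-1}$. Strong convexity of $\Psi$ and Jensen's inequality give
\begin{equation}\label{compare}
\tfrac12\sigma_\Psi M_t\le A_t\le h(M_t),
\end{equation}
which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
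Here $D_{f(\cdot,z)}(u,w)=\frac12\inn{u-w,x}^2$ and $D_F(u,w)=\frac12(u-w)^\top\mathcal C_X(u-w)$. So $f(\cdot,z)$ is $R^2$-strongly smooth and $F$ is strongly convex. Also $\|\nabla f(w,z)\|_*=|y-\inn{w,x}|\,\|x\|_*$. By Proposition~\ref{prop:maps} and \eqref{compare}, parts (a), (b) and (c) follow from Theorems~\ref{thm:main}, \ref{thm:zero} and~\ref{thm:as} respectively, with $K=L_\Psi/\sigma_\Psi$.
\end{proof}

\section*{Appendix}

We close with a remark on the nonnegativity of $f$. It is a standing assumption of~\cite{LZ}. By \eqref{self} it guarantees that $N=\E\|\nabla f(w^*,Z)\|_*^2$ is finite, which the original proof also needs.

Our proof works equally well if one assumes only $N<\infty$. Apply \eqref{self} to the nonnegative, $L$-strongly smooth function $w\mapsto D_{f(\cdot,z)}(w,w^*)$. Its gradient is $\nabla f(w,z)-\nabla f(w^*,z)$, and its mean is $F(w)-F(w^*)\le G(w)$. Hence $\E\|\nabla f(w,Z)\|_*^2\le4LG(w)+2N$, and Lemma~\ref{lem:three} holds with $a=4L/\sigma_\Psi$ and $b=N/\sigma_\Psi$. Section~\ref{sec:positive} then applies without change.

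\end{document}
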